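# Limits of Modeling Nearly Ideal Crude Oil Blending via Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Suppose that $n$ fixed feed-stocks may be mixed in any proportions, that the product property is continuous in the recipe, and that every blend of two streams misses the ideal mixing rule by at most $\varepsilon$. We determine how well such a plant can be modeled from noise-free data in the worst case. With $m\ge 2n$ tanh nodes, the optimal long-run error of on-line learning is $(\frac12+o(1))\,\varepsilon\log_2(n/\log_2 m)$. No learning law or number of layers does better, and a dead-zone law with one hidden layer attains this value. With $T\ge 2n$ records and a model of any size, the optimal uniform error of off-line modeling is $(1+o(1))\,\varepsilon\log_2(n/\log_2 T)$. The $o(1)$ terms vanish as $n/\log_2 m$ and $n/\log_2 T$ tend to infinity. We also find the leading term for polynomial models of degree $d=o(n)$.

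***Keywords*—** Neural networks, blending, lower bounds, dead zone, approximately affine functions.

## I. Introduction

A refinery prepares its feed by passing several crudes through a chain of blenders. The property of each blend is usually written as the ideal linear rule plus a correction, and control designs often treat the correction as small [1], [22]. But corrections accumulate along the chain, so a model of the whole plant is still needed.

Li and Yu [15] distinguish the *distribute model*, which describes one blender at a time, from the *integrated model*, which maps the feed-stocks directly to the product. They fit the latter by a quadratic interaction model and by a neural network with a dead-zone learning law. Their theorem bounds the average squared error by a multiple of a quantity $\bar\zeta$, which involves the approximation error of the network and is not estimated. This leaves open how small the error can be made with a given number of nodes or records.

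When each blender is ideal up to $\varepsilon$, the plant is an approximately affine function on a simplex, in the sense of Hyers and Ulam [9]. The ideal rule then has error at most about $\varepsilon\log_2 n$ [7], and the entropy function shows that this is sharp [5], [17]. The closest earlier result is due to Brudnyi and Kalton [5, Theorem 3.6]. It implies that the best *affine* model has worst-case error $(\frac12+o(1))\varepsilon\log_2 n$. Convex functions are treated in [11]. We know of no corresponding sharp result for growing degree, for neural networks, or for a limited number of samples.

In this paper we give these three results, for fixed feed-stocks, unrestricted recipes and exact measurements. The leading terms of the optimal worst-case errors are

$$\frac{\varepsilon}{2}\log_2\frac nd,\qquad \frac{\varepsilon}{2}\log_2\frac{n}{\log_2 m},\qquad \varepsilon\log_2\frac{n}{\log_2T}$$

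for degree $d$, for $m\ge2n$ nodes and for $T\ge 2n$ off-line records, as the ratios inside the logarithms grow. Thus a network of polynomial size cannot improve the leading term of a fitted linear rule. Off-line training on polynomially many records cannot even improve the leading term of the untrained ideal rule.

Several ideas in the proofs come from elsewhere. Approximation lower bounds were derived from VC dimension in [19]. Nearly disjoint sets give lower bounds for valuation functions in [2], [3], and random signs are hidden in a tolerance band in [21]. Moment-matching priors appear in [23], and conditioning on samples to reduce mutual information appears in [16]. A multiplicative analogue of our rate occurs in the approximation of convex bodies by polytopes [4]. The Lyapunov argument for the dead zone is standard [10], [15].

## II. Nearly Ideal Blending

Throughout, $\log$ has base 2, $\mathrm e$ is Euler's number, and $C$ denotes absolute constants that may change from line to line. There are $n\ge2$ feed-stocks. A stream is described by its recipe, which is a point of

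$$S=\Big\{x\in R^n:\ x_i\ge0,\ \sum_i x_i=1\Big\}.$$

On $S$ every affine function is linear, so biases need no separate treatment. The property of the stream, for example its API gravity, is

$$f(x)=\sum_{i=1}^n p_ix_i+\Delta(x),\tag{1}$$

where $p_i$ is the known property of the $i$-th feed-stock. Hence $\Delta$ vanishes at the vertices. This is the integrated model of [15].

We call $f$ *$\varepsilon$-ideal* if it is continuous and

$$|f(tx+(1-t)y)-tf(x)-(1-t)f(y)|\le\varepsilon\qquad(x,y\in S,\ 0\le t\le1).\tag{2}$$

So a single blender has a correction of at most $\varepsilon$, whichever two streams enter it. Adding a linear function to $f$ preserves (2).

Let $h(t)=-\sum_i t_i\log t_i$ for a probability vector $t$. Mix streams $x^1,\dots,x^r$ in proportions $t$ along a binary tree of blenders. By (2), each blender contributes an error of at most $\varepsilon$ times its share of the total flow. These shares add up to the mean depth of the leaves, which is at most $h(t)+1$ for the Huffman tree [8]. Therefore

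$$\Big|f\Big(\sum_i t_ix^i\Big)-\sum_i t_if(x^i)\Big|\le\varepsilon\,(h(t)+1).\tag{3}$$

In particular $|\Delta|\le\varepsilon(\log n+1)$.

A *random recipe* will mean a random point $U$ of $S$ with finitely many values. Put

$$I(U)=h(EU)-Eh(U)\ge0 .$$

If an index $X$ is drawn with $P(X=j\mid U)=U_j$, then $I(U)$ is the mutual information $I(X;U)$. We write $H(\cdot)$ for the entropy of a random variable.

Call $(\Phi_1,\Phi_2)$ a *convex pair* if both functions are convex on $S$ and $\Phi_1+\Phi_2=-h$. Their Jensen gaps are nonnegative and add up to $I(U)$. So $g=\Phi_1-\Phi_2$ satisfies

$$|Eg(U)-g(EU)|\le I(U).\tag{4}$$

When $U$ has two values, $I(U)\le1$. Hence $g$ is 1-ideal if it is continuous.

Besides textbook facts, the theorems use three published results.

- **(A)** Every $\frac34$-ideal function on $S$ is within an absolute constant of $\Phi_1-\Phi_2$ for some convex pair. This is Kalton's theorem [12], in the form given in [5, Theorems 2.9(a) and 2.10].
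- **(B)** For finitely valued random variables $X,U$ there is a finitely valued $Z$, independent of $X$, such that $U$ is a function of $(X,Z)$ and $I(X;Z\mid U)\le\log(1+I(X;U))+4$. This is the strong functional representation lemma [14].
- **(C)** A feedforward architecture with $w$ weights, $m$ logistic or tanh nodes and a thresholded output has VC dimension $O(w^2m^2)$ [13].

## III. Limits of Modeling via Neural Networks

In on-line modeling, a model $g_k$ is chosen before the recipe $x(k)$ is seen, and the error is $e(k)=g_k(x(k))-f(x(k))$. As in [15], the performance index is

$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{k=1}^{\tau}e^2(k).$$

For a budget of $M\ge2n$ nodes or records, define

$$L(M)=\log\Big(2+\frac{n}{\log M}\Big).$$

The first theorem holds for every learning law, even one that knows the plant.

**Theorem 1:** Let $\mathcal M$ be a class of functions on $S$ that is closed under adding linear functions. Suppose that the sets $\{g>0\}$, $g\in\mathcal M$, have VC dimension at most $D$, where $D\geq 1$. For any $p_1,\dots,p_n$ and $\varepsilon>0$ there are an $\varepsilon$-ideal plant (1) and recipes $u_1,\dots,u_N$ such that every $g\in\mathcal M$ satisfies

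$$\frac1N\sum_{i=1}^N|g(u_i)-f(u_i)|\ \ge\ \varepsilon\Big(\frac12\log\frac{n}{\log(Dn)}-6\Big).\tag{5}$$

If the $x(k)$ are drawn independently and uniformly from these recipes and $g_k\in\mathcal M$, the same bound holds almost surely for $\liminf_{\tau}\frac1\tau\sum_{k\le\tau}|e(k)|$.

In particular, take networks with $m\ge2n$ tanh nodes in any number of layers, plus a linear term. For the corresponding plant and inputs, every learning law almost surely has

$$\sqrt J\ \ge\ \varepsilon\big(\tfrac12L(m)-C\big).\tag{6}$$

*Proof:* By scaling we take $\varepsilon=1$. We may assume that the right side of (5) is positive. Put

$$N=16D^2n^4,\qquad q=\Big\lfloor\sqrt{3n/\log N}\Big\rfloor,\qquad \Lambda=\log(q/7).$$

Since $8\le\log N\le8\log(Dn)$, we have $7<q\le n$, and $\Lambda-1$ is at least the right side of (5).

*The recipes.* Let $s=\lfloor n/q\rfloor$ and $r=\lceil6s/q\rceil\le s$. A word in $\{1,\dots,q\}^s$ agrees in at least $r$ positions with at most $\binom sr q^{s-r}$ words. So a maximal family of words that pairwise agree in fewer than $r$ positions has size at least

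$$\frac{q^r}{\binom sr}\ge\Big(\frac{qr}{\mathrm e s}\Big)^r\ge2^r\ge2^{3n/q^2}\ge N.$$

Identify the $qs\le n$ pairs (position, letter) with distinct feed-stocks. Then $N$ of these words give sets $A_1,\dots,A_N$ of $s$ feed-stocks each, with $|A_i\cap A_l|<6s/q$ for $i\ne l$. Let $u_i$ be the uniform recipe on $A_i$.

*The plants.* Fix $\sigma\in\{-1,1\}^N$ and write $o=(1/n,\dots,1/n)$. Let $Y$ be the convex hull of $o$ and the points $o+u_i$ with $\sigma_i=1$. Define

$$\Phi_1(x)=\max_{y\in Y}\sum_jx_j\log y_j,\qquad \Phi_2(x)=\min_{y\in Y}\sum_jx_j\log\frac{x_j}{y_j}.$$

Their sum is $-h$. Both are continuous, since $Y$ is a compact subset of the open positive orthant. The first is convex as a maximum of linear functions. The second is convex because $a\log(a/b)$ is jointly convex and $Y$ is convex. By (4), the function

$$f_\sigma=\Phi_1-\Phi_2=2\Phi_1+h$$

is 1-ideal.

If $\sigma_i=1$, the choice $y=o+u_i$ gives $\Phi_1(u_i)\ge-\log s$. If $\sigma_i=-1$, every $y\in Y$ has $\sum_{j\in A_i}y_j\le6/q+s/n\le7/q$. Concavity of the logarithm then gives $\Phi_1(u_i)\le-\log s-\Lambda$. Since $h(u_i)=\log s$, the constant $c=-\log s-\Lambda$ satisfies

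$$\sigma_i\,(f_\sigma(u_i)-c)\ge\Lambda\qquad(1\le i\le N).\tag{7}$$

*The signs.* Let $\operatorname{sgn}z=1$ for $z>0$ and $-1$ otherwise. By Sauer's lemma, $\mathcal M$ has at most $(N+1)^D$ sign patterns $\omega$ on the recipes. For uniformly random $\sigma$ and a fixed pattern, Hoeffding's inequality gives

$$P\Big(\frac1N\sum_i\sigma_i\omega_i>\frac1n\Big)\le\exp\Big(-\frac N{2n^2}\Big).$$

We have $D\ln(N+1)\le D\sqrt N<N/(2n^2)$. So we can fix $\sigma$ with $\frac1N\sum_i\sigma_i\omega_i\le1/n$ for every pattern.

For $g\in\mathcal M$, let $v_i$ be $(g(u_i)-c)/\Lambda$ clipped to $[-1,1]$. Then

$$v_i=\frac12\int_{-1}^1\operatorname{sgn}\big(g(u_i)-c-\Lambda t\big)\,dt.$$

Each function $g-c-\Lambda t$ lies in $\mathcal M$, so $\frac1N\sum_i\sigma_iv_i\le1/n$. By (7),

$$|g(u_i)-f_\sigma(u_i)|\ge\Lambda(1-\sigma_iv_i).\tag{8}$$

The right side has average at least $\Lambda(1-1/n)\ge\Lambda-1$, which proves (5).

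For random inputs, the right side of (8) at time $k$ lies in $[0,2\Lambda]$ and has conditional mean at least $\Lambda-1$ given the past. The strong law for bounded martingale differences gives the second assertion. To obtain the prescribed values $p_i$, add a linear function to $f_\sigma$. This affects neither assertion, because $\mathcal M$ is invariant under the same addition.

Finally, all the networks in the statement fit into one fully connected acyclic architecture with $O(m^2)$ weights. By (C) we may take $D=O(m^6)$, so $\log(Dn)\le C\log m$. The Cauchy–Schwarz inequality now gives (6). ∎

To match this bound, we first replace the entropy in (3) by mutual information.

**Lemma 1:** There is an absolute constant $C_0>0$ such that, with

$$\Gamma(t)=t+3\log(1+t)+C_0,$$

every 1-ideal $f$ and every random recipe $U$ satisfy $|Ef(U)-f(EU)|\le\Gamma(I(U))$.

*Proof:* Applying (A) to $\frac34f$ and using (4), we get the weaker bound

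$$|Ef(U)-f(EU)|\le2I(U)+C\tag{9}$$

for every random recipe.

Now draw $X$ with $P(X=j\mid U)=U_j$ and take $Z$ from (B). Let $U'$ be the conditional law of $X$ given $(U,Z)$, and put $\kappa=I(X;Z\mid U)$. Then

$$E[U'\mid U]=U,\qquad E[U'\mid Z]=EU,\qquad Eh(U)-Eh(U')=\kappa.$$

Apply (9) to $U'$ conditionally on $U$ and average. This gives $|Ef(U')-Ef(U)|\le2\kappa+C$.

Given $Z$, the recipe $U'$ is a function of $U$. So (3) gives $|Ef(U')-f(EU)|\le H(U\mid Z)+1$. Since $U$ is a function of $(X,Z)$ and $Z$ is independent of $X$,

$$H(U\mid Z)=I(X;U\mid Z)=I(X;U,Z)=I(U)+\kappa.$$

The two bounds add up to $I(U)+3\kappa+C$, and (B) bounds $\kappa$. ∎

The function $\Gamma$ is increasing and concave. The polynomials of degree at most $d$ on $S$ form a space of dimension $D_d$, where

$$D_d=\binom{n+d-1}{d}\le2^{d\lambda_d},\qquad\lambda_d=\log\big(\mathrm e(1+n/d)\big).$$

The number $D_d$ also counts the recipes whose fractions are multiples of $1/d$. These recipes form Scheffé's simplex-lattice design [18]. The Bernstein polynomial $\mathcal B_df(x)$ is the mean of $f$ at the empirical distribution of $d$ independent indices with law $x$. It uses only the values of $f$ on this design.

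**Theorem 2:** Let $d\ge1$.

(a) Every $\varepsilon$-ideal $f$ is within $\varepsilon\,\Gamma(\lambda_d/2)$ of a polynomial of degree at most $d$, uniformly on $S$.

(b) Every $\varepsilon$-ideal $f$ satisfies $|f-\mathcal B_df|\le\varepsilon\,\Gamma(\lambda_d)$ on $S$.

(c) If $d\le n$, some $\varepsilon$-ideal $f$ has uniform distance at least $\varepsilon(\frac12\lambda_d-\frac12\log\lambda_d-8)$ from every polynomial of degree at most $d$.

*Proof:* Take $\varepsilon=1$. Given a random recipe $U$, draw indices $X_1,\dots,X_d$ that are conditionally independent with law $U$. Let $B$ be their empirical distribution. Let $A=E[U\mid X_1,\dots,X_{d-1}]$, which is the conditional law of $X_d$ given the earlier indices. Put

$$a=Eh(A)-Eh(U)\ge0,\qquad b=Eh(U)-Eh(B)\ge0.$$

Apply Lemma 1 to $U$ given $X_1,\dots,X_{d-1}$, and to $B$ given $U$. By concavity of $\Gamma$,

$$|Ef(U)-Ef(A)|\le\Gamma(a),\qquad|Ef(U)-Ef(B)|\le\Gamma(b).\tag{10}$$

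The variable $B$ has at most $D_d$ values. At most $2^{d\,h(\beta)}$ sequences have a given empirical distribution $\beta$ [8]. By exchangeability and the chain rule,

$$d\,Eh(A)=d\,H(X_d\mid X_1,\dots,X_{d-1})\le H(X_1,\dots,X_d)\le\log D_d+d\,Eh(B).$$

Therefore

$$a+b\le\lambda_d.\tag{11}$$

Taking $U$ constant proves (b). For general $U$, averaging the two bounds in (10) and using (11) gives

$$\Big|Ef(U)-\frac{Ef(A)+Ef(B)}2\Big|\le\frac{\Gamma(a)+\Gamma(b)}2\le\Gamma(\lambda_d/2).\tag{12}$$

Let $\delta$ be the error of the best polynomial of degree at most $d$, and assume $\delta>0$. By the characterization of best uniform approximation [20, Theorem 2.3.2], there is a finitely supported signed measure of total variation one that annihilates these polynomials and integrates $f$ to $\delta$. It annihilates constants, so its positive and negative parts each have mass $\frac12$. Normalizing them gives random recipes $U_+$ and $U_-$ with equal moments up to order $d$ and

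$$Ef(U_+)-Ef(U_-)=2\delta.$$

The moments determine the law of $(X_1,\dots,X_d)$, and hence the laws of $A$ and $B$. So (12) places $Ef(U_+)$ and $Ef(U_-)$ within $\Gamma(\lambda_d/2)$ of the same number. This proves (a).

For (c), apply Theorem 1 to the polynomials, with $D=D_d\ge n$. Then $\log(Dn)\le2d\lambda_d$. For $d\le n$ we also have $\log(n/d)\ge\lambda_d-\log(2\mathrm e)$, and (5) gives the claim. ∎

For a budget $M\ge2n$, let $d=d(M)\ge1$ be the largest integer with $(d+1)D_d\le M$. Write $L=L(M)\ge1$ and $\lambda=\lambda_d\geq 1$. By maximality,

$$\log M<\log(d+2)+(d+1)\lambda\le4d\lambda.$$

Thus $n/d\le4\lambda n/\log M$, and so $\lambda\le L+\log\lambda+4$. Since $\log\lambda\le\lambda/2+1$, we get first $\lambda\le12L$ and then $\lambda\le L+\log L+8$. Consequently

$$\Gamma(\lambda/2)\le\tfrac12L+4\log L+C,\qquad\Gamma(\lambda)\le L+4\log L+C.\tag{13}$$

The next theorem attains (6) to leading order. Its learning law is the output-layer law of [15] with a constant gain matrix.

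**Theorem 3:** Let $m\ge2n$ and $L=L(m)$. There are a hidden layer $\phi(x)=\tanh(Wx)$ with at most $m$ nodes, a positive definite matrix $G$, and a radius

$$\rho\le\varepsilon\big(\tfrac12L+4\log L+C\big)$$

with the following property. Write $\phi_k=\phi(x(k))$, use the model $g_k(x)=\sum_ip_ix_i+V_k\phi(x)$ with $V_1=0$, and update it by

$$V_{k+1}=V_k-\frac{s_k\,e(k)\,\phi_k^TG}{1+\phi_k^TG\phi_k},\qquad s_k=\begin{cases}\varepsilon/\rho,&|e(k)|\ge\rho,\\0,&|e(k)|<\rho.\end{cases}\tag{14}$$

Then for every $\varepsilon$-ideal plant and every sequence of recipes, $|e(k)|<\rho$ at all but $Cm^2\log^2n$ times. In particular, the weights are eventually constant and $\sqrt J\le\rho$. The matrices $W,G$ and the ratio $\rho/\varepsilon$ depend only on $n$ and $m$.

*Proof:* Take $\varepsilon=1$ and $d=d(m)$. On $S$, each polynomial of degree at most $d$ equals a homogeneous form of degree $d$. These forms have a basis of $D_d$ powers $(w_j^Tx)^d$. Choose $\beta$ with $\tanh^{(d)}(\beta)\ne0$. Uniformly for bounded $z$,

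$$\nu^{-d}\sum_{i=0}^d(-1)^{d-i}\binom di\tanh(\beta+i\nu z)\longrightarrow z^d\tanh^{(d)}(\beta)\qquad(\nu\to0).$$

So $(d+1)D_d\le m$ nodes approximate all the basis functions as closely as we wish.

Apply Theorem 2(a) to $\Delta$. Since $|\Delta|\le\log n+1$, the resulting polynomials lie in one bounded set for all plants. Hence a single small $\nu$ gives a fixed layer $\phi$ such that each plant has a vector $V^*$ with

$$|V^*\phi-\Delta|\le b:=\Gamma(\lambda_d/2)+1\quad\text{on }S.$$

Set $\rho=b+1$. By (13), it has the stated size.

Delete nodes until the components of $\phi$ are linearly independent, keeping their span. Choose recipes $z_1,z_2,\dots$ that maximize $|\det Q|$ for the square matrix $Q=[\phi(z_1),\phi(z_2),\dots]$. Then $Q$ is invertible. By Cramer's rule the entries of $\xi_k=Q^{-1}\phi_k$ lie in $[-1,1]$, so $\|\xi_k\|^2\le m$.

Let $G=(QQ^T)^{-1}$, $\theta_k=(V_k-V^*)Q$ and $\eta_k=s_k/(1+\|\xi_k\|^2)$. Then

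$$\theta_{k+1}=\theta_k-\eta_ke(k)\xi_k^T,\qquad e(k)=\theta_k\xi_k+\zeta(k),\qquad|\zeta(k)|\le b.$$

When $|e(k)|\ge\rho$,

$$\begin{aligned}\|\theta_{k+1}\|^2-\|\theta_k\|^2&=-2\eta_ke(k)\,[e(k)-\zeta(k)]+\eta_k^2e^2(k)\|\xi_k\|^2\\&\le-\eta_ke^2(k)\Big[2\Big(1-\frac b\rho\Big)-\frac1\rho\Big]=-\frac{\eta_ke^2(k)}\rho\le-\frac1{1+m}.\end{aligned}$$

At other times $\theta_k$ does not change. The entries of $\theta_1$ are the values $-V^*\phi(z_i)$, so

$$\|\theta_1\|^2\le m(\log n+1+b)^2\le Cm\log^2n.$$

The bound on the number of updates follows. ∎

An *off-line method with $T$ records* selects $T$ recipes, possibly adaptively and at random, and reads the exact values of $f$ at them. It then returns any function $\hat f$, whose error is $\sup_S|\hat f-f|$. This includes training on historical recipes drawn from a distribution that does not depend on the plant.

**Theorem 4:** Let $T\ge2n$ and $L=L(T)$.

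(a) Some deterministic, nonadaptive method with at most $T$ records has error at most $\varepsilon(L+4\log L+C)$ on every $\varepsilon$-ideal plant.

(b) For any $p_1,\dots,p_n$ and any off-line method with $T$ records, there is an $\varepsilon$-ideal plant (1) on which the error is at least $\varepsilon(L-2\log L-9)$ with probability at least $1/4$.

*Proof:* For (a), return $\mathcal B_df$ with $d=d(T)$, and use Theorem 2(b) and (13).

For (b), take $\varepsilon=1$ and assume $L-2\log L-9>0$. Put $\delta=1/L$ and $\gamma=\delta^2/(8\ln(4T))$. Since $n/\log T\ge2^{L-1}$ and $\ln(4T)\le3\log T$,

$$\log(\gamma n)\ge L-2\log L-6>3.\tag{15}$$

For $\sigma\in\{-1,1\}^n$ define

$$g_\sigma(x)=\sum_j\sigma_j\psi(x_j),\qquad\psi(t)=\begin{cases}t\log(\mathrm e\gamma/t),&0\le t\le\gamma,\\\gamma\log\mathrm e,&t\ge\gamma.\end{cases}$$

The function $\psi$ is continuous on $[0,1]$ and continuously differentiable for $t>0$. For $t\ne\gamma$ it satisfies $|\psi''(t)|\le(t\log t)''$. So the functions $(-h\pm g_\sigma)/2$ form a convex pair, and $g_\sigma$ is 1-ideal.

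Let $[z]_\delta$ denote $z$ clipped to $[-\delta,\delta]$, and put

$$\Delta_\sigma=\frac{g_\sigma-[g_\sigma]_\delta}{1+2\delta}.$$

The clipped term changes the left side of (2) by at most $2\delta$, so $\Delta_\sigma$ is 1-ideal. It vanishes at the vertices, because $\gamma\log\mathrm e\le\delta$. Also $\Delta_{-\sigma}=-\Delta_\sigma$.

One of the two signs occurs $s\ge n/2$ times in $\sigma$, and $1/s\le\gamma$ by (15). At the uniform recipe on those feed-stocks, $|g_\sigma|=\log(\mathrm e\gamma s)\ge\log(\gamma n)$. Hence

$$\max_S|\Delta_\sigma|\ge\frac{L-2\log L-7}{1+2/L}\ge L-2\log L-9.\tag{16}$$

On the other hand, $v\log^2(\mathrm e/v)\le4$ for $0<v\le1$. This gives $\psi^2(t)\le4\gamma t$ for all $t$, and so $\sum_j\psi^2(x_j)\le4\gamma$ on $S$. For fixed $x$ and uniformly random $\sigma$, Hoeffding's inequality yields

$$P(\Delta_\sigma(x)\ne0)\le2\exp\Big(-\frac{\delta^2}{8\gamma}\Big)=\frac1{2T}.$$

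Fix the random choices of the method and run it on the ideal plant $\Delta=0$. For at least half of all $\sigma$, the function $\Delta_\sigma$ vanishes at all $T$ selected recipes. For such a $\sigma$, the method sees the same records and returns the same model for $\Delta_\sigma$ as for $\Delta_{-\sigma}$. On one of these two plants its error is at least $\max_S|\Delta_\sigma|$.

Thus the error reaches the bound (16) for at least a quarter of all $\sigma$. Averaging over the random choices gives one $\sigma$ for which this happens with probability at least $1/4$. ∎

**Remark 1:** The leading constants in Theorems 3 and 4 differ by a factor of two. If the input sequence is dense in $S$, the final model of (14) is within $\rho$ of the plant everywhere. That model is built from at most $Cm^2\log^2n$ records, which the dead zone selects from an unlimited stream as those where the current model fails. For large $L$, Theorem 4 shows that no experimental design of the same size guarantees this accuracy.

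**Remark 2:** Suppose that $f$ is continuous and that each blender follows the interaction rule of [15] up to $\varepsilon$. This means that (2) holds after subtracting $\alpha t(1-t)$ inside the absolute value, where $\alpha$ may depend on the two streams. The lower bounds remain valid, since $\alpha=0$ is allowed.

Their order is also attained. Third differences of $f$ are at most $8\varepsilon$. So by the planar Whitney theorem (see [5]), $f$ is within $C\varepsilon$ of a quadratic on every triangle in $S$. Define

$$F(x,y)=2f\Big(\frac{x+y}2\Big)-\frac{f(x)+f(y)}2.$$

For a quadratic $f$, this function is affine in each variable. For our $f$ it is therefore $C\varepsilon$-ideal in each variable. Apply Theorem 2(b) in each variable and use $F(x,x)=f(x)$. This shows that Butzer's combination $2\mathcal B_{2d}f-\mathcal B_df$ [6] is within $C\varepsilon\lambda_d$ of $f$.

For $M\ge3n^2$, take $d=\lfloor d(M)/2\rfloor\ge1$. Then $M$ records and $M$ nodes suffice for uniform error $C\varepsilon L(M)$. We do not determine the leading constant for this larger class.

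**Remark 3:** The upper and lower bounds differ by $O(\varepsilon(1+\log L))$, and we do not determine this second term. The lower bounds also cover any setting in which the feed-stock properties are allowed to vary. The upper bounds need them to be fixed.

## IV. Application Study

We now apply the theorems to the three methods compared in [15]. These are the interaction model fitted by least squares, a network for $\Delta$, and a black-box network for $f$. With fixed feed-stocks and unit total flow, their network inputs are affine in $x$, so Theorem 1 covers all three.

The table lists the optimal worst-case errors in units of $\varepsilon$ as $n\to\infty$. The first two rows give leading terms.

| Budget $M$ | On-line, $M$ nodes | Off-line, $M$ records |
|---|---|---|
| $n^a$, fixed $a>1$ | $\frac12\log n$ | $\log n$ |
| $2^{n^a}$, fixed $0<a<1$ | $\frac{1-a}2\log n$ | $(1-a)\log n$ |
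| $2^{an}$, fixed $a>0$ | $O(1)$ | $O(1)$ |

For $\varepsilon$-ideal plants, three conclusions follow.

1) When trained off-line on polynomially many records, each of the three methods has worst-case error at least $(1-o(1))\varepsilon\log n$. The ideal rule guarantees $\varepsilon(\log n+1)$ with no training.

2) With unlimited data, a fitted linear rule reaches $(\frac12+o(1))\varepsilon\log n$. Neither the interaction terms nor a tanh network of polynomial size improves this leading term. So for such networks, no change of learning law can bring the worst-case bound on $J$ in [15] below $(\frac14-o(1))\varepsilon^2\log^2n$.

3) An integrated model needs $2^{\Omega(n)}$ nodes, and an off-line method needs $2^{\Omega(n)}$ records, to guarantee a fixed multiple of $\varepsilon$. A distribute model with analyzers at the two inlets of the last blender has error at most $\varepsilon$, directly from (2).

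These are worst-case statements for many feed-stocks. The lower bounds are vacuous for $n=4$, so they do not conflict with the experiments in [15].

## V. Conclusion

For nearly ideal blending of fixed feed-stocks with exact measurements, we have found the leading term of the optimal modeling error as a function of polynomial degree, network size and number of records. A dead-zone law on one fixed hidden layer is optimal to leading order among all learning laws for tanh networks of the same size. Off-line modeling with the same budget has twice the leading error. The second-order terms remain open, as do the leading constants under the interaction rule.
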